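# SHARP GROWTH CONDITIONS FOR THE PENALIZED JACKKNIFE EMPIRICAL LIKELIHOOD WITH SMOOTH KERNELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how many U-type estimating equations the penalized jackknife empirical likelihood (PJEL) can accommodate. We consider $r$ equations whose kernel is twice differentiable in the parameter and satisfies identification and eigenvalue conditions. The kernel may have diverging order and may be nearly degenerate. Its size is measured by a moment index $\kappa$. Subject to a logarithmic side condition, the oracle property and Wilks' theorem hold for SCAD-type penalties when $\kappa r^2=o(n)$ and the nonzero coefficients are of larger order than $\{\log(2p)/n\}^{1/2}$, where $p$ is the number of parameters. The results concern a local minimizer, and every global minimizer if the tuning parameter is not too large. Both conclusions can fail when $\kappa r^2\asymp n$, even with one parameter entering linearly. For $d$ nonzero coefficients, a sample-split version needs only $\kappa(r+d^2)=o(n)$, together with a logarithmic side condition and stronger signals. No estimator can dispense with either term of this last rate.

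*Key words and phrases:* Estimating equations, jackknife empirical likelihood, oracle property, penalized likelihood, U-statistics of diverging order, Wilks' theorem.

## 1. Introduction

Many parameters in rank-based and pairwise-comparison models are identified by moment conditions that involve several observations at once. Let $X_1,\ldots,X_n$ be independent and identically distributed. Let $h(x_1,\ldots,x_k;\theta)\in\mathbb R^r$ be symmetric in its first $k$ arguments, with $Eh(X_1,\ldots,X_k;\theta_0)=0$, where $\theta_0\in\Theta\subset\mathbb R^p$ and $r\ge p$. The corresponding U-type estimating function is

$$U_n(\theta)=\binom nk^{-1}\sum_{i_1<\cdots<i_k}h(X_{i_1},\ldots,X_{i_k};\theta).\tag{1.1}$$

The distribution, the kernel, and the integers $k$, $p$ and $r$ may all depend on $n$.

The empirical likelihood (EL) of Owen (1990) and Qin and Lawless (1994) is hard to compute for (1.1), because its constraints are nonlinear in the weights. The jackknife empirical likelihood (JEL) of Jing, Yuan and Zhou (2009) avoids this problem by using pseudo-values. Li, Xu, Zhao and Zhou (2023) added a penalty of the type introduced by Fan and Li (2001). They established the oracle property and Wilks' theorem for the resulting PJEL, with diverging $p$ and $r$, fixed $k$, and hypotheses of fixed dimension.

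Their work extends that of Leng and Tang (2012), who treat $k=1$ with $p\asymp r$, $p^5=o(n)$, and signals of larger order than $(p/n)^{1/2}$. The normality theory of Chang, Chen and Chen (2015) allows at most $r=o(n^{1/3})$. Shen and Xu (2026) nearly reach $n^{2/3}$, but for the EL ratio at the true parameter rather than for an estimator. Chang, Tang and Wu (2018) allow $r\gg n$ by penalizing the multiplier, so that only a selected subset of the equations is used. For U-statistics, Peng and Tan (2018) study goodness-of-fit tests with a growing number of constraints, and Matsushita and Otsu (2021) study nearly degenerate kernels with a parameter of fixed dimension. To our knowledge, the exact range of the PJEL theory has not been identified.

We obtain three main results for smooth kernels, under Conditions C1–C3 below. Condition C3 defines a moment index $\kappa$.

(1). The unmodified PJEL has the oracle and Wilks properties when $\kappa r^2=o(n)$, subject to a logarithmic side condition. The signals need only be of larger order than $\{\log(2p)/n\}^{1/2}$. The order $k$ and the dimension of the hypothesis may diverge. We treat a local minimizer and, under an upper bound on the tuning parameter, all global minimizers. For the probabilistic index model with sub-Gaussian covariates and a bounded parameter set, the dimension requirement is $p=o(n^{1/2})$.

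(2). The condition $\kappa r^2=o(n)$ cannot be relaxed to $\kappa r^2=O(n)$. The obstruction is a bias created by the degenerate part of the kernel. It differs from the bias caused by many nonlinear parameters (Portnoy (1988); Lin et al. (2024)). It also contrasts with the ordinary EL, whose leading bias does not grow with the number of equations (Newey and Smith (2004)).

(3). If $\theta_0$ has $d$ nonzero coordinates, a projected JEL has both properties when $\kappa(r+d^2)=o(n)$, subject to a logarithmic side condition and stronger signals. Both terms of this rate are necessary for any estimator.

The regularity conditions of Li et al. (2023) appear in an online supplement that we have not examined, and we do not claim that they imply ours. Section 2 shows that coordinatewise moment conditions turn our requirement into the familiar $p^5=o(n)$.

Section 2 treats the JEL, and Section 3 treats the PJEL and its breakdown. Section 4 presents the projected JEL and the lower bounds. Section 5 verifies the conditions for a probabilistic index model. The proofs are given in the appended Supplementary Material.

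## 2. JEL with Diverging Dimensions and Kernel Order

Let $U_{n-1}^{(-i)}$ be (1.1) computed without $X_i$. The pseudo-values and the negative log JEL ratio are

$$\widehat V_i(\theta)=nU_n(\theta)-(n-1)U_{n-1}^{(-i)}(\theta),$$

$$\ell(\theta)=\inf\Big\{-\sum_{i=1}^n\log(n\pi_i):\ \pi_i>0,\ \sum_i\pi_i=1,\ \sum_i\pi_i\widehat V_i(\theta)=0\Big\},\tag{2.1}$$

with $\inf\emptyset=\infty$. We assume throughout that $h$ is twice continuously differentiable in $\theta$, and dots denote derivatives. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Put

$$\Psi(\theta)=Eh(\theta),\qquad G=E\dot h(\theta_0),\qquad \phi(x)=kEh(x,X_2,\ldots,X_k;\theta_0),$$

$$\Sigma=E\phi\phi^T,\qquad \Omega=G^T\Sigma^{-1}G.$$

Let $\mathbb P_n$ be the average over $X_1,\ldots,X_n$, and let $\bar\phi=\mathbb P_n\phi$. Let $\mathbb B_m$ be the average over $m=\lfloor n/k\rfloor$ disjoint $k$-tuples of observations. Below, $K\ge1$ is fixed, whereas $\kappa\ge1$ and $D\ge2$ may depend on $n$.

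**C1.** The set $\Theta$ is compact and convex, has diameter at most $D$, and contains the ball of radius $\kappa^{-1/2}/K$ about $\theta_0$. Moreover, $\|\Psi(\theta)\|\ge\|\theta-\theta_0\|/K$ on $\Theta$.

**C2.** $\|G\|\le K$, and the eigenvalues of $\Sigma$ lie in $[1/K,K]$.

**C3.** With suprema over $\theta\in\Theta$ and unit vectors $v\in\mathbb R^r$ and $w,w'\in\mathbb R^p$,

$$\text{(a) } k^2\sup E\{v^Th(\theta_0)\}^2\le\kappa,\qquad \text{(b) } E\sup\mathbb P_n(v^T\phi)^4\le\kappa,$$

$$\text{(c) } kE\sup\mathbb B_m\{v^T\dot h(\theta)w\}^2\le\kappa,\qquad \text{(d) } E\sup\mathbb B_m|v^T\ddot h(\theta)[w,w']|\le\kappa^{1/2}.$$

**C4.** $\kappa r^2=o(n)$ and $\kappa r\log(\kappa D)=o(n)$.

The second part of C4 follows from the first whenever $\log(\kappa D)=O(r)$. Condition C3(a) bounds the ratio of the variance of the kernel to that of its first projection. This ratio also governs the central limit theorem for U-statistics of diverging order (Peng, Coleman and Mentch (2022)). Because it is at least $k$, we have $k\le K\kappa$.

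To compare with earlier rates, let $k$ be fixed. Suppose each coordinate of $h(\theta_0)$ has a bounded fourth moment, and each first and second partial derivative has an envelope with a bounded second moment. Bounding operator norms by Frobenius norms gives C3 with $\kappa\asymp r^2+rp^2$. For $p\asymp r$ and $\log D=O(r)$, C4 then reads $p^5=o(n)$. This bound can be very wasteful: in the unstratified model of Section 5, $\kappa$ is bounded.

We write $T_n\approx\chi_q^2$ if $\sup_x|P(T_n\le x)-P(\chi_q^2\le x)|\to0$, where $q\ge1$ may depend on $n$.

**Theorem 1.** *Under C1–C4, $\ell$ has a minimizer over $\Theta$ with probability tending to one, and every minimizer $\hat\theta_E$ satisfies*

$$\|\hat\theta_E-\theta_0+\Omega^{-1}G^T\Sigma^{-1}\bar\phi\|=o_p(n^{-1/2}).$$

*For any $q\times p$ matrices $L_n$ of rank $q$, we have $2\{\min_{L_n\theta=L_n\theta_0}\ell(\theta)-\ell(\hat\theta_E)\}\approx\chi_q^2$.*

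## 3. PJEL

Write $\theta=(\theta_1^T,\theta_2^T)^T$ and $\theta_0=(\theta_{10}^T,0)^T$, where $\theta_{10}\in\mathbb R^d$ has no zero coordinate. Let $\beta_n$ be the smallest absolute coordinate of $\theta_{10}$. Let $G_1$ consist of the first $d$ columns of $G$, and put $\Omega_{11}=G_1^T\Sigma^{-1}G_1$. The criterion of Li et al. (2023) is

$$l_p(\theta)=\ell(\theta)+n\sum_{j=1}^pp_\tau(|\theta^{(j)}|),\tag{3.1}$$

where $\theta^{(j)}$ is the $j$th coordinate of $\theta$. The next condition covers the SCAD penalty.

**C5.** The function $p_\tau$ is continuous and nondecreasing, with $p_\tau(0)=0$ and $p_\tau(t)\ge\tau t/K$ on $[0,\tau]$. On $[K\tau,\infty)$ it equals a constant not exceeding $K\tau^2$. Moreover, $\{\log(2p)/n\}^{1/2}=o(\tau)$ and $\tau=o(\beta_n)$.

Let $\Theta^\circ=\{\theta:\|\theta-\theta_0\|\le(n\kappa)^{-1/4}\}$. Under C4, its radius is of larger order than $(r/n)^{1/2}$.

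**Theorem 2.** *Under C1–C5, with probability tending to one, $l_p$ attains its minimum over $\Theta^\circ$, and only at interior points. Every such minimizer $\hat\theta$ has the following properties.*

*(i) With probability tending to one, $\hat\theta_2=0$ and $\hat\theta_1$ has no zero coordinate.*

*(ii) $\|\hat\theta_1-\theta_{10}+\Omega_{11}^{-1}G_1^T\Sigma^{-1}\bar\phi\|=o_p(n^{-1/2})$.*

*(iii) If $A_n$ has a fixed number of rows and $A_nA_n^T\to G^*$, then*

$$n^{1/2}A_n\Omega_{11}^{1/2}(\hat\theta_1-\theta_{10})\xrightarrow{d}N(0,G^*).$$

*The same conclusions hold for the global minimizers over $\Theta$ if, in addition,*

$$d\tau^2(n\kappa)^{1/2}\to0.\tag{3.2}$$

Condition (3.2) is compatible with the lower bound on $\tau$ in C5 when $\kappa d^2\log^2(2p)=o(n)$. This follows from C4 if $d\log(2p)=O(r)$.

Next, consider $H_0:L_n\theta_{10}=c_n$, where $L_n$ is a $q\times d$ matrix of rank $q$. Define

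$$\tilde l(L_n)=2\Big\{\min_{\theta:\,L_n\theta_1=c_n}l_p(\theta)-\min_\theta l_p(\theta)\Big\}.$$

The minima are taken over $\Theta^\circ$, or over $\Theta$ if (3.2) holds.

**Theorem 3.** *Under $H_0$ and C1–C5, $\tilde l(L_n)\approx\chi_q^2$ for every sequence $1\le q\le d$.*

Inverting this test gives confidence regions of asymptotically correct level, including regions for the whole of $\theta_{10}$.

We now show that the first part of C4 is sharp. Let $X=(Y,Z)$ and $Y=1+\varepsilon$, where $\varepsilon$ and the $r-1$ coordinates of $Z$ are independent symmetric signs. For $b=b_n\ge1$, take $\Theta=[1/2,3/2]$ and

$$h(X_1,X_2;\theta)=\frac12\begin{pmatrix}Y_1+Y_2-2\theta\\ Z_1+Z_2+b(Y_1-1)Z_2+b(Y_2-1)Z_1\end{pmatrix}.\tag{3.3}$$

Here $p=d=1$, $\theta_0=1$ and $\Omega=1$.

**Theorem 4.** *Suppose $r\to\infty$, $r\le n^{1/2}/5$ and $br/n^{1/2}\to c\in(0,\infty)$. Then (3.3) satisfies C1–C3 with $\kappa\asymp b^2$, so that $\kappa r^2\asymp n$. For any penalty satisfying C5, and for the true hypothesis $\theta_0=1$,*

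$$n^{1/2}(\hat\theta-\theta_0)\xrightarrow{d}N(-c,1),\qquad \tilde l\xrightarrow{d}\chi_1^2(c^2),$$

*where $c^2$ is the noncentrality parameter.*

## 4. Projected JEL

The bias in Theorem 4 arises because the same observations determine both the equations and their weights. Estimating weights on a separate subsample is an established remedy (Altonji and Segal (1996)). Projected equations are used for EL inference by Chang et al. (2021). We combine these ideas with median-of-means estimation; see Lugosi and Mendelson (2019).

Algorithm 1 uses nets and theoretical tuning constants. Its purpose is to locate the statistical boundary, and we make no claim of computational efficiency. Put $\bar r=r+p\log(Dn/r)$. Let $\mathcal N_t$ be a $1/4$-net of the unit sphere of $\mathbb R^t$ with at most $9^t$ points.

---

**Algorithm 1** Projected JEL

1. Set aside two subsamples of size $N$. From each, form $J=\lceil64\bar r\rceil$ disjoint groups of size $n_0=\lfloor N/J\rfloor$. Below, "med" is the median over groups.
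2. On the first subsample, minimize $\max_{v\in\mathcal N_r}|\operatorname{med}v^TU_{n_0}(\theta)|$ over an $(r/n)$-net of $\Theta$ with at most $(3Dn/r)^p$ points. Set to zero the coordinates whose absolute value is at most $\tau$. Call the result $\tilde\theta$ and its support $\hat S$. From now on, restrict $\theta$ to this support.
3. On the second subsample, choose $\tilde G$ and a symmetric $\tilde\Sigma$ to minimize, respectively,
$$\max_{v\in\mathcal N_r,\,w\in\mathcal N_{|\hat S|}}|v^T\tilde Gw-\operatorname{med}v^T\dot U_{n_0}(\tilde\theta)w|,\qquad \max_{v\in\mathcal N_r}\Big|v^T\tilde\Sigma v-\operatorname{med}\frac1{n_0}\sum_i\{v^T\widehat V_i(\tilde\theta)\}^2\Big|.$$
The pseudo-values are computed within groups. Put $H=\tilde G^T\tilde\Sigma^{-1}$.
4. On the remaining observations, apply the JEL (2.1) to the kernel $Hh$ over $\|\theta-\tilde\theta\|\le c_0\kappa^{-1/2}$. Here $c_0>0$ is small and depends only on $K$.

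---

A weaker form of C3 now suffices.

**C3′.** The bounds in C3 hold whenever $v$ is confined to a fixed subspace of dimension $d$, and $\theta-\theta_0,w,w'$ are confined to another, uniformly over these subspaces.

**Theorem 5.** *Assume C1, C2, C3′,*

$$\kappa\{r+d^2+p\log(\kappa D)\}=o(n),\qquad (\bar r/n)^{1/2}=o(\beta_n).\tag{4.1}$$

*One can then choose $N=o(n)$ and $\tau\le\beta_n/2$ with $\kappa\bar r=o(N)$ and $(\bar r/N)^{1/2}=o(\tau)$. For any such choice, the estimator of Algorithm 1 satisfies (i) and (iii) of Theorem 2. Under $H_0$, its JEL ratio statistic is $\approx\chi_q^2$ for every $1\le q\le d$.*

The terms $\kappa r$ and $\kappa d^2$ in (4.1) are both unavoidable.

**Theorem 6.** *Let $b=b_n\ge1$, and suppose that either*

*(i) $p=d=1$, $r\to\infty$, $b^2=o(n)$ and $\liminf b^2r/n>0$; or*

*(ii) $r=p=d\to\infty$ and $bd/n^{1/2}\to c\in(0,\infty)$.*

*Then there are kernels and families $\mathcal P_n$ of distributions that satisfy C1, C2 and C3′, with fixed $K$, $D=2$, $\kappa\asymp b^2$ and $\beta_n\ge1/2$, for which no estimator satisfies Theorem 2(iii) along every sequence $P_n\in\mathcal P_n$.*

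In case (ii), C3′ coincides with C3. Thus, when $d=r$, no method improves on the rate $\kappa r^2=o(n)$ over this class. Case (ii) adapts a known construction for smooth functionals (Nemirovski (2000); see also Koltchinskii and Li (2023)). Case (i) uses a random-effects prior, as in the many-instrument literature (Chamberlain and Imbens (2004)).

## 5. An Application to the Probabilistic Index Model

We consider a stratified version of the model of Thas et al. (2012). Let $X=(T,W,Y)$, where the stratum $T$ is uniform on $\{1,\ldots,s\}$ and $W\in\mathbb R^p$. Put $Z=W_2-W_1$ and $I_{12}=I(Y_1<Y_2)+I(Y_1=Y_2)/2$. Within each stratum, assume that $E(I_{12}\mid W_1,W_2)=F(Z^T\theta_0)$, where $F$ is the standard normal or logistic distribution function. The kernel is

$$h=s\,I(T_1=T_2)\,Z\{I_{12}-F(Z^T\theta)\}.$$

The case $s=1$ is the example of Li et al. (2023). The kernel approaches degeneracy as $s$ grows.

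**Proposition 1.** *Suppose that, given $T$, the variables $v^TW$ with $\|v\|=1$ are uniformly sub-Gaussian and have variances bounded away from zero. Suppose that $\lambda_{\min}(\Sigma)$ is bounded away from zero. Let $\Theta$ be a ball of fixed radius about the origin, with $\theta_0$ bounded away from its boundary. Then C1 and C2 hold. Moreover, with $\kappa\asymp s$, C3 holds if $sp^2\le n$, and C3′ holds if $sd^2\le n$.*

Under C5, Theorems 2 and 3 therefore apply when $sp^2=o(n)$ and $\log s=O(p)$. For $s=1$ and bounded $d$, with signals bounded away from zero, Theorem 5 allows every $p=o(n)$.

## Supplementary Material

Constants $C$ and $c$ do not depend on $n$. We take $n$ large, so that $k\le n/2$, and write

$$u=\theta-\theta_0,\qquad V_i=\widehat V_i(\theta),\qquad \phi_i=\phi(X_i),$$

$$a_n=(r/n)^{1/2},\qquad e_n=\kappa^{1/2}a_n,\qquad \eta_n=(\kappa r^2/n)^{1/2}.$$

Let $U_n[f]$ be the U-statistic with kernel $f$, and let $V_i[f]$ be its pseudo-values. Letting $\theta\to\theta_0$ in C1 gives $\|Gw\|\ge\|w\|/K$. Hence the eigenvalues of $\Omega$ lie in $[K^{-3},K^3]$.

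### S1. Preliminary lemmas

**Lemma 1.** *For any scalar symmetric kernel $f$,*

$$n^{-1}\sum_iV_i[f]=U_n[f],\qquad n^{-1}\sum_iV_i[f]^2\le2kU_n[f^2].\tag{S.1}$$

*Under C3(a), the remainders $R_i=\widehat V_i(\theta_0)-\phi_i$ satisfy, for unit $v$,*

$$E(v^T\bar R)^2\le\kappa/n^2,\qquad E\,n^{-1}\sum_i(v^TR_i)^2\le5\kappa/n.\tag{S.2}$$

*Proof.* Let $U=U_n[f]$, and let $U+y_i$ be the average of $f$ over the $k$-subsets containing $i$. Then $\sum y_i=0$ and

$$V_i[f]=U+\gamma y_i,\qquad \gamma=k(n-1)/(n-k)\in[1,2k].\tag{S.3}$$

Fix the data and draw a $k$-subset $I$ uniformly. The sum $\sum_{i\in I}y_i$ has variance $k(n-k)\|y\|^2/\{n(n-1)\}$, and its covariance with $f(X_I)$ is $k\|y\|^2/n$. The Cauchy–Schwarz inequality gives $\gamma\|y\|^2/n\le U_n[f^2]-U^2$. Therefore

$$n^{-1}\sum_i V_i[f]^2=U^2+\gamma^2\|y\|^2/n\le\gamma U_n[f^2].$$

For (S.2), we follow Efron and Stein (1981). Let $\sigma_j^2$ be the variance of the $j$th canonical component (Hoeffding (1948)) of $f=v^Th(\theta_0)$, so that $\sum_j\binom kj\sigma_j^2\le\kappa/k^2$. Let $f^\circ$ be $f$ without its linear component. Then $v^TR_i=V_i[f^\circ]$. Since $\binom kj/\binom nj\le(k/n)^j$,

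$$EU_n[f^\circ]^2=\sum_{j\ge2}\binom kj^2\binom nj^{-1}\sigma_j^2\le\kappa/n^2.$$

By exchangeability, $E(U_n[f^\circ]U_{n-1}[f^\circ])=EU_n[f^\circ]^2$. Hence

$$E(U_n[f^\circ]-U_{n-1}[f^\circ])^2=\sum_{j\ge2}\binom kj^2\binom nj^{-1}\frac{j\sigma_j^2}{n-j}\le\frac{4\kappa}{n^3},$$

because $j(k/n)^j\le2(k/n)^2$ and $n-j\ge n/2$. Finally, $v^T(R_i-\bar R)=(n-1)(U_n[f^\circ]-U_{n-1}^{(-i)}[f^\circ])$. ∎

We use two standard facts. First, $U_n[f]$ is the average of $\mathbb B_mf$ over permutations of the data (Hoeffding (1963)). By Jensen's inequality, expectation bounds on convex functionals of $\mathbb B_m$ therefore transfer to $U_n$.

Second, let $f_t$ be indexed by a subset of the ball of radius 2 in $\mathbb R^a$, and suppose that some $f_t$ is zero. If $\mathbb B_m(f_t-f_{t'})^2\le L^2\|t-t'\|^2$ for a random $L$, then

$$E\sup_t|\mathbb B_mf_t-Ef_t|^2\le C(a/m)EL^2.\tag{S.4}$$

This follows from symmetrization and the entropy bound for sub-Gaussian processes (van der Vaart and Wellner (1996, Sections 2.2 and 2.3)). The same bound holds for $\mathbb P_n$, with $n$ in place of $m$.

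**Lemma 2.** *If $Z_1,\ldots,Z_m\in\mathbb R^t$ are independent and their unit projections are uniformly sub-Gaussian, then $E\sup_{\|v\|=1}\sum_i(v^TZ_i)^4\le C(m+t^2)$.*

*Proof.* For fixed $v$, $|v^TZ_i|$ is stochastically dominated by $C(1+|g_i|)$, with $g_i$ independent standard normal. The norm $\|g\|_4$ is 1-Lipschitz and has mean at most $(3m)^{1/4}$. By Gaussian concentration, $\{\sum_i(v^TZ_i)^4\}^{1/4}$ exceeds $C(m^{1/4}+x)$ with probability at most $e^{-x^2/2}$. The supremum of this seminorm is at most twice its maximum over a $1/2$-net of size $5^t$. A union bound and integration finish the proof. ∎

**Lemma 3.** *Under C1–C4, $\|\bar\phi\|=O_p(a_n)$ and $\|U_n(\theta_0)-\bar\phi\|=o_p(n^{-1/2})$. Moreover, uniformly in $\theta\in\Theta$ and unit $v,w$,*

$$\|\mathbb P_n\phi\phi^T-\Sigma\|=O_p(e_n),\quad \mathbb P_n|v^T\phi|^3=O_p(\kappa^{1/2}),\quad \max_i\|\phi_i\|=O_p\{(n\kappa)^{1/4}\},\tag{S.5}$$

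$$n^{-1}\sum_i\{v^T(V_i-\phi_i)\}^2=O_p\{\kappa(a_n+\|u\|)^2\},\qquad n^{-1}\sum_i(v^T\dot V_iw)^2=O_p(\kappa),\tag{S.6}$$

$$\|\dot U_n(\theta)-G\|=O_p\{\kappa^{1/2}(a_n+\|u\|)\},\tag{S.7}$$

$$\|U_n(\theta)-U_n(\theta_0)\|\ge\{K^{-1}-o_p(1)\}\|u\|.\tag{S.8}$$

*Proof.* The first two claims follow from C2 and (S.2).

For the first bound in (S.5), apply (S.4) to $f_v=(v^T\phi)^2$, $\|v\|\le1$, with $L^2=4\sup\mathbb P_n(v^T\phi)^4$. The second bound follows by the Cauchy–Schwarz inequality. The third follows from $\|\phi_i\|^4\le n\sup\mathbb P_n(v^T\phi)^4$.

The second bound in (S.6) follows from (S.1) and C3(c). Integrating it along the segment from $\theta_0$ to $\theta$, and adding $n^{-1}\sum\|R_i\|^2=O_p(e_n^2)$, gives the first.

Next, apply (S.4) to $v^T\dot h(\theta_0)w$, with $\|v\|,\|w\|\le1$. Here $EL^2\le C\kappa/k$ and $km\ge n/2$, so $\|\dot U_n(\theta_0)-G\|=O_p(e_n)$. Condition C3(d) then gives (S.7).

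For $\|u\|\le\rho_0=(e_n/\kappa)^{1/2}$, (S.8) follows from (S.7). For larger $\|u\|$, apply (S.4) to $v^T\{h(\theta_0+\rho w)-h(\theta_0)\}/\rho$, with $\|v\|,\|w\|\le1$ and $\theta_0+\rho w\in\Theta$. By convexity of $\Theta$, again $EL^2\le C\kappa/k$. Thus

$$E\sup_{\|u\|\le\rho}\|U_n(\theta)-U_n(\theta_0)-\Psi(\theta)\|^2\le C\rho^2e_n^2.$$

Summing over dyadic shells gives

$$E\sup_{\|u\|>\rho_0}\frac{\|U_n(\theta)-U_n(\theta_0)-\Psi(\theta)\|^2}{\|u\|^2}\le Ce_n^2\log(\kappa D/e_n),$$

which tends to zero by C4. Now use C1. ∎

A single summand is at most the whole sum, so (S.5) and (S.6) also imply

$$\max_i\|V_i\|=O_p\{(n\kappa)^{1/4}+(n\kappa)^{1/2}(a_n+\|u\|)\}.\tag{S.9}$$

### S2. Expansion of the JEL

If $1+\lambda^TV_i>0$ for all $i$, then Jensen's inequality gives $\sum_i\log\{n\pi_i(1+\lambda^TV_i)\}\le0$ for all feasible weights. Hence

$$\ell(\theta)\ge\sum_i\log(1+\lambda^TV_i).\tag{S.10}$$

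Equality holds at a stationary point of the right side, because the weights $\pi_i=1/\{n(1+\lambda^TV_i)\}$ are then feasible. Define

$$Q(\theta)=\frac n2(\bar\phi+Gu)^T\Sigma^{-1}(\bar\phi+Gu).$$

We compare the gradients of $\ell$ and $Q$, which is more accurate than comparing their values.

**Lemma 4.** *Assume C1–C4 and fix $M$. With probability tending to one, $\ell$ is finite and continuously differentiable on $\mathcal B_M=\{\theta:\|u\|\le Ma_n\}$. Moreover, $\ell(\theta_0)=O_p(r)$ and*

$$\sup_{\mathcal B_M}\|\nabla\ell-\nabla Q\|=o_p(n^{1/2}).\tag{S.11}$$

*Proof.* All bounds below are uniform on $\mathcal B_M$. Put $\hat\Sigma=n^{-1}\sum V_iV_i^T$. Lemma 3 and (S.9) give

$$\|\hat\Sigma-\Sigma\|=O_p(e_n),\qquad \|U_n(\theta)\|=O_p(a_n),\qquad a_n\max_i\|V_i\|=O_p(\eta_n^{1/2}).$$

Using $\sum|x_i|^3\le(\sum x_i^2)^{3/2}$ for the part $V_i-\phi_i$, they also give

$$\sup_vn^{-1}\sum_i|v^TV_i|^3=O_p(\kappa^{1/2}+n^{1/2}e_n^3)=O_p(\kappa^{1/2}).\tag{S.12}$$

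On the ball $\|\lambda\|\le1/(2\max\|V_i\|)$, the right side of (S.10) is at most $n\{\lambda^TU_n(\theta)-\lambda^T\hat\Sigma\lambda/4\}$, and it vanishes at $\lambda=0$. Its maximizer therefore has norm $O_p(a_n)$ and is interior. This maximizer gives equality in (S.10), so $\ell(\theta)\le n\lambda^TU_n(\theta)=O_p(r)$. It is continuously differentiable in $\theta$ by the implicit function theorem.

Put $\omega_i=(1+\lambda^TV_i)^{-1}$, so that $|\omega_i-1|\le2|\lambda^TV_i|$. Stationarity gives

$$U_n(\theta)=\Big(n^{-1}\sum_i\omega_iV_iV_i^T\Big)\lambda,\qquad n^{-1}\nabla\ell=\Big(n^{-1}\sum_i\omega_i\dot V_i\Big)^T\lambda.$$

The first matrix is $\Sigma+O_p(e_n)$, by (S.12) and Hölder's inequality. The second is $G+O_p(e_n)$, by (S.6), (S.7) and $n^{-1}\sum(\omega_i-1)^2=O_p(a_n^2)$. Also, Lemma 3 gives

$$\|U_n(\theta)-\bar\phi-Gu\|=O_p(e_na_n)+o_p(n^{-1/2}).$$

Since $e_na_n=\eta_nn^{-1/2}$, (S.11) follows. ∎

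### S3. Proofs of Theorems 1–3

We treat the free and constrained problems together. Fix a subspace $\mathcal V\subset\mathbb R^d$. Let $\hat\theta_{\mathcal V}$ minimize $l_p$ subject to $\theta_1-\theta_{10}\in\mathcal V$. Let $\theta^*_{\mathcal V}$ minimize $Q$ subject to this constraint and $\theta_2=0$.

*Step 1: localization.* Work on an event of probability at least $1-\epsilon$ on which $\ell(\theta_0)\le Cr$ and the bounds of Lemma 3 hold with a fixed constant. The constants in this step may depend on $\epsilon$, but not on $M$. For large $M$ and $\|u\|\ge Ma_n$,

$$\|U_n(\theta)\|\ge\frac{\|u\|}{4K},\quad \|\hat\Sigma\|\le C(1+\kappa\|u\|^2),\quad \max_i\|V_i\|\le C\{(n\kappa)^{1/4}+(n\kappa)^{1/2}\|u\|\}.$$

In (S.10), take $\lambda=tU_n(\theta)/\|U_n(\theta)\|$, with

$$t=c\min\{\|u\|,(n\kappa)^{-1/2}\|u\|^{-1}\}\le c(n\kappa)^{-1/4}.$$

For small $c$, we have $\max_i|\lambda^TV_i|\le1/2$ and $t\|\hat\Sigma\|\le\|U_n(\theta)\|/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,

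$$\ell(\theta)\ge c\min\{n\|u\|^2,(n/\kappa)^{1/2}\}.\tag{S.13}$$

The penalty on coordinate $j$ can be smaller than at $\theta_0$ only if $j\le d$ and $|u^{(j)}|\ge\beta_n/2$. The total saving in penalty is thus at most

$$Kn\tau^2\min\{d,4\|u\|^2/\beta_n^2\}.$$

This is uniformly of smaller order than the bound in (S.13): on $\Theta^\circ$ by C5, and on $\Theta$ by C5 and (3.2). The minimum in (S.13) is at least $r\min(M^2,\eta_n^{-1})$. Hence, for large $M$, $l_p(\theta)>l_p(\theta_0)$ whenever $\|u\|\ge Ma_n$. By Lemma 4, minimizers exist and lie in the interior of $\mathcal B_M$. By increasing $M$, we may also assume that $\theta^*_{\mathcal V}\in\mathcal B_M$.

*Step 2: coordinatewise noise.* Each coordinate of $\theta^*_{\mathcal V}-\theta_0$ and of $n^{-1}\nabla Q(\theta^*_{\mathcal V})$ has the form $z^T\bar\phi$, with $z$ nonrandom and $\|z\|\le C$. Let $\tau_0$ be the largest absolute value of these $2p$ variables.

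Truncate each $z^T\phi_i$ at $\{n/\log(2p)\}^{1/2}$ and center both parts. By Bernstein's inequality and a union bound, the bounded parts contribute $O_p[\{\log(2p)/n\}^{1/2}]$. By C3(b), the variances of the averages of the other parts sum to at most $Cp\kappa\log(2p)/n^2=o\{\log(2p)/n\}$. Thus $\tau_0=o_p(\tau)$.

*Step 3: comparison with the oracle.* This step is in the spirit of Zhang and Zhang (2012). Put $\delta=\hat\theta_{\mathcal V}-\theta^*_{\mathcal V}$ and $c_1=K^{-3}/4$. Let $\Delta_j$ be the change in the $j$th penalty term from $\theta^*_{\mathcal V}$ to $\hat\theta_{\mathcal V}$. The gradient $\nabla Q(\theta^*_{\mathcal V})$ is orthogonal to $\mathcal V\times\{0\}$. Therefore (S.11) and minimality yield

$$0\ge c_1\|\delta\|^2-o_p(n^{-1/2})\|\delta\|+\sum_{j=1}^p\big\{c_1|\delta^{(j)}|^2+\Delta_j-\tau_0|\delta^{(j)}|I(j>d)\big\}.$$

With probability tending to one, every term of the sum is nonnegative. For $j>d$, C5 gives $c_1x^2+p_\tau(x)\ge c_1\tau x$ for all $x\ge0$. For $j\le d$, either $\Delta_j=0$, or $|\delta^{(j)}|\ge\beta_n/2$ and $\Delta_j\ge-K\tau^2$. Hence

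$$\|\hat\theta_{\mathcal V}-\theta^*_{\mathcal V}\|=o_p(n^{-1/2}).\tag{S.14}$$

In particular, the first $d$ coordinates of $\hat\theta_{\mathcal V}$ exceed $K\tau$ in absolute value, and the others are below $\tau$.

Now set the last $p-d$ coordinates to zero. By (S.11), (S.14) and Step 2, this changes $\ell$ by at most $o_p(n\tau)\|\delta_2\|_1$. It reduces the penalty by at least $n\tau\|\delta_2\|_1/K$. Minimality forces $\delta_2=0$.

Taking $\mathcal V=\mathbb R^d$ proves (i) and (ii) of Theorem 2. Part (iii) follows from Lyapunov's theorem, because $E(v^T\phi)^4\le\kappa=o(n)$.

*Step 4: the ratio statistic.* Let $\mathcal V=\ker L_n$, and omit the subscript for $\mathbb R^d$. By the geometry of nested least squares,

$$W_n:=2\{Q(\theta^*_{\mathcal V})-Q(\theta^*)\}=n\|\Pi\Sigma^{-1/2}\bar\phi\|^2,$$

where $\Pi$ is a nonrandom orthogonal projection of rank $q$. Also, $n\|\theta^*_{\mathcal V}-\theta^*\|^2\le CW_n=O_p(q)$. By Step 3, the two fitted penalties are equal, and $Q(\hat\theta_{\mathcal V})-Q(\theta^*_{\mathcal V})$ and $Q(\hat\theta)-Q(\theta^*)$ are $o_p(1)$. Integrating (S.11) between the two fits gives

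$$\tilde l(L_n)=W_n+o_p(q^{1/2}).$$

Write $W_n=\|S_n\|^2/n$, where $S_j=\sum_{i\le j}\xi_i$. The $\xi_i\in\mathbb R^q$ are independent and identically distributed, with mean zero, identity covariance and $E(v^T\xi_i)^4\le C\kappa$ for unit $v$. Passing to subsequences, we may assume that $q$ is constant or tends to infinity. For constant $q$, Lyapunov's theorem applies.

For $q\to\infty$, we use a martingale argument, as in Portnoy (1988). We have

$$W_n=n^{-1}\sum_i\|\xi_i\|^2+2n^{-1}\sum_j\xi_j^TS_{j-1}.$$

The first term has mean $q$ and variance at most $C\kappa q^2/n\to0$. Uniformly in $j\le n$,

$$\operatorname{Var}\|S_j\|^2\le Cn\kappa q^2+2n^2q=o(n^2q^2).$$

The conditional variance of the martingale is therefore $\sum_j\|S_{j-1}\|^2=\{1+o_p(1)\}n^2q/2$. Moreover,

$$\sum_jE(\xi_j^TS_{j-1})^4\le C\kappa n^3q^2=o(n^4q^2).$$

The martingale central limit theorem gives $(W_n-q)/(2q)^{1/2}\xrightarrow{d}N(0,1)$. The same limit holds for $\chi_q^2$, so Pólya's theorem proves Theorem 3.

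For Theorem 1, repeat the argument with no penalty and with $\theta_1=\theta$. Step 1 then applies on all of $\Theta$, the sum in Step 3 is trivially nonnegative, and C5 is not used. ∎

### S4. Proof of Theorem 4

Here $\phi=(\varepsilon,Z^T)^T$, $\Sigma=I$ and $\Psi(\theta)=(1-\theta,0)^T$. The quantity in C3(a) is $2+2b^2$. Lemma 2 bounds C3(b), and C3(c) and C3(d) are immediate. The penalty is constant on $\Theta$ for large $n$, so we may ignore it.

Let $\nu=r-1$, $a=(\nu/n)^{1/2}$ and $t_i=1+b\varepsilon_i$. Then $b/n^{1/2}\to0$, $ba\to0$, $\bar t=1+o_p(1)$ and $\|\bar Z\|=a\{1+o_p(1)\}$.

The first pseudo-value coordinate is $Y_i-\theta$. By (S.3), the remaining coordinates equal $n/(n-2)$ times

$$V_i'=\bar tZ_i+b\varepsilon_i\bar Z+\rho_i,\qquad \rho_i=\bar Z-U'-2t_iZ_i/n,$$

where $U'$ is the second block of $U_n$. By (S.2), $\max\|\rho_i\|=O_p(b\nu^{1/2}/n)=o_p(a)$. In particular, $\max\|V_i'-\bar tZ_i\|=o_p(1)$. Lemma 2 and (S.4) now give

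$$\|\mathbb P_nV'V'^T-I\|+\|\mathbb P_n\varepsilon V'V'^T\|=o_p(1),\qquad \sup_v\mathbb P_n(v^TV')^4=O_p(1).$$

For $\|\lambda\|\le2a$, we have $\max|\lambda^TV_i'|\le2/5+o_p(1)$. Uniformly on this ball,

$$\mathbb P_n\log(1+\lambda^TV')=\lambda^T\bar Z-\|\lambda\|^2/2+o_p(a^2).$$

The maximizer $\hat\lambda$ is therefore interior, and $\|\hat\lambda-\bar Z\|=o_p(a)$.

Minimizing (2.1) over $\theta\in\mathbb R$ removes the first constraint. With $x_i=\hat\lambda^TV_i'$, the unique minimizer thus satisfies

$$\hat\theta-1=\frac1n\sum_i\frac{\varepsilon_i}{1+x_i}=\bar\varepsilon-\mathbb P_n\varepsilon x+\mathbb P_n\varepsilon x^2+O_p(a^3).$$

The quadratic term is $o_p(a^2)$. Conditioning on the $Z_i$ shows that $\bar Z^T\mathbb P_n\varepsilon Z=O_p(an^{-1/2})=o_p(a^2)$. Since also $\|\mathbb P_n\varepsilon Z\|=O_p(a)$,

$$\mathbb P_n\varepsilon x=\hat\lambda^T(\bar t\,\mathbb P_n\varepsilon Z+b\bar Z)+o_p(a^2)=ba^2\{1+o_p(1)\}.$$

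Hence $n^{1/2}(\hat\theta-1)=n^{1/2}\bar\varepsilon-c+o_p(1)$. In particular, $\hat\theta\in\Theta^\circ$ with probability tending to one.

Finally, consider the concave function $\sum_i\log(1+\mu\varepsilon_i+\lambda^TV_i')$. At $(0,\hat\lambda)$, its value is $\ell(\hat\theta)$ and its gradient is $(n(\hat\theta-1),0)$. Within distance $O(n^{-1/2})$ of that point, all the arguments of the logarithm lie in $[1/2,3/2]$ with probability tending to one. The moment bounds above show that the Hessian there is $-n\{I+o_p(1)\}$. Its maximum, which is $\ell(1)$, is therefore $\ell(\hat\theta)+n(\hat\theta-1)^2/2+o_p(1)$. ∎

### S5. Proof of Theorem 5

With $x=\kappa r/n\to0$, we have $\kappa\bar r/n\le x+x\log(1/x)+\kappa p\log(\kappa D)/n\to0$. Thus $N$ and $\tau$ can be chosen as stated. We then have $n_0/\kappa\to\infty$, and also $\bar r\to\infty$.

Suppose a group statistic has mean absolute error at most $\epsilon$. By the inequalities of Markov and Hoeffding, its median has error at most $4\epsilon$, except with probability $e^{-J/8}$. Each of Steps 2 and 3 of the algorithm involves at most $e^{6\bar r}$ medians. All these bounds therefore hold simultaneously with probability tending to one.

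By (S.2), C3′ and the inequality $\operatorname{Var}U_{n_0}[f]\le kEf^2/n_0$,

$$\operatorname{Var}\{v^TU_{n_0}(\theta)\}\le C(1+\kappa\|u\|^2)/n_0.$$

Condition C3′ also gives $\|\Psi(\theta)\|\le\kappa^{1/2}\|u\|$. The criterion in Step 2 is thus at most $Cn_0^{-1/2}$ at the net point nearest to $\theta_0$. At any net point, it is at least

$$\frac{3\|u\|}{4K}-\frac{C(1+\kappa^{1/2}\|u\|)}{n_0^{1/2}}.$$

The minimizer is therefore within $Cn_0^{-1/2}=o(\tau)$ of $\theta_0$. Thresholding recovers the support and does not increase the error.

Condition on $\tilde\theta$. By C3′, $v^T\dot U_{n_0}(\tilde\theta)w$ estimates $v^TG_1w$ with squared bias and variance at most $C\kappa/n_0$. Lemma 1 gives

$$E\,n_0^{-1}\sum_i[v^T\{\widehat V_i(\tilde\theta)-\phi_i\}]^2\le C\kappa/n_0.$$

Also, $n_0^{-1}\sum_i(v^T\phi_i)^2$ has mean $v^T\Sigma v$ and variance at most $\kappa/n_0$. Both group statistics in Step 3 thus have mean absolute error at most $C(\kappa/n_0)^{1/2}$. Comparing the fitted matrices with $G_1$ and $\Sigma$ on the nets gives

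$$\|\tilde G-G_1\|+\|\tilde\Sigma-\Sigma\|\le C(\kappa/n_0)^{1/2}\to0.$$

Now condition on both subsamples, on this good event. The matrices $HG_1$ and $H\Sigma H^T$ differ from $\Omega_{11}$ by $o(1)$. On the selected model, C3′ gives $\|\Psi(\theta)-Gu\|\le\kappa^{1/2}\|u\|^2$. For small $c_0$, the kernel $Hh$ therefore satisfies C1 and C2 on the ball in Step 4, with a new fixed constant.

The range of $H^T$ has dimension $d$, and the summands in C3 are nonnegative. Hence $Hh$ satisfies C3 for the sample size $n-2N$, with $C\kappa$ in place of $\kappa$. Condition C4, with $d$ in place of $r$, follows from (4.1).

Theorem 1 thus applies along every sequence of good realizations. It yields the chi-square approximation and a linear expansion with coefficient $-(HG_1)^{-1}H$. This coefficient differs from $-\Omega_{11}^{-1}G_1^T\Sigma^{-1}$ by $o(1)$ in operator norm, and $(n-2N)/n\to1$. Lyapunov's theorem completes the proof. ∎

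### S6. Proof of Theorem 6

Convergence along every sequence implies uniform convergence over $\mathcal P_n$. We show that this is impossible. Let $\Phi$ be the standard normal distribution function.

*(i)* Let $\nu=r-1$ and $\Theta=[1/2,3/2]$. Let $X=(Y,Z,W)$ have independent components

$$Y\sim N(1+\omega n^{-1/2},1),\qquad Z\sim N(\omega n^{-1/2}\gamma,I_\nu),\qquad W\sim N(\gamma/b,I_\nu).$$

The family $\mathcal P_n$ is indexed by $\omega=\pm1$ and $\|\gamma\|\le2$. Take

$$h=\frac12\begin{pmatrix}Y_1+Y_2-2\theta\\ Z_1+Z_2-b(Y_1-1)W_2-b(Y_2-1)W_1\end{pmatrix}.$$

Then $\theta_0=1+\omega n^{-1/2}$ and $\phi=(\varepsilon,\zeta-\gamma\varepsilon)$, where $\varepsilon\sim N(0,1)$ and $\zeta\sim N\{0,(1+b^2/n)I\}$ are independent. The matrix $\Sigma$ is uniformly well conditioned, $E\{v^Th(\theta_0)\}^2\le Cb^2$, and $\dot h$ is a constant unit vector. The stated conditions follow, and

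$$\Omega=1+\|\gamma\|^2/(1+b^2/n).$$

Draw $\omega$ uniformly and, independently, $\gamma\sim N(0,I/\nu)$. Then $\|\gamma\|\to1$ in probability. Given a uniformly efficient estimator, $\operatorname{sign}(\hat\theta-1)$ would recover $\omega$ with probability $\Phi(\sqrt2)+o(1)$.

The sample means are sufficient, and $\bar W$ is independent of $\omega$. Given $\bar W$, we have $\gamma\sim N(\hat\gamma,\sigma^2I)$, with $E\|\hat\gamma\|^2=n/(n+b^2\nu)$. Given $\bar W$ and $\omega$, the variables $n^{1/2}(\bar Y-1)$ and $n^{1/2}\bar Z$ are independent, with laws $N(\omega,1)$ and $N\{\omega\hat\gamma,(1+\sigma^2)I\}$. By the Neyman–Pearson lemma and Jensen's inequality, the success probability of any rule is at most

$$E\Phi\{(1+\|\hat\gamma\|^2)^{1/2}\}\le\Phi\big[\{1+n/(n+b^2\nu)\}^{1/2}\big].$$

The limit superior of this bound is less than $\Phi(\sqrt2)$, a contradiction.

*(ii)* Let $\nu=d-1$ and $\rho^2=\nu/(2n)$. By a volume comparison, the ball of radius $\rho$ about $\mathbf 1\in\mathbb R^\nu$ contains $A\ge2^\nu$ points $z_a$ that are $\rho/2$-separated. For signs $\omega_a$, put

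$$f(z)=b\rho^2\sum_a\omega_a(1-16\|z-z_a\|^2/\rho^2)_+^3.$$

The bumps have disjoint interiors, so $\|\dot f\|\le Cb\rho\to0$ and $\|\ddot f\|\le Cb$.

Take $k=1$, write $\theta=(\psi,z)$, and let $h(x;\theta)=x-\theta+(f(z),0)$ on the unit ball about $\mathbf 1\in\mathbb R^d$. Let $P_a=N\{(1,z_a),I_d\}$. Under $P_a$, we have $\psi_0=1+\omega_ab\rho^2$, $G=-I$ and $\Sigma=I$. The stated conditions follow from the derivative bounds and Lemma 2.

Let $\Lambda_a$ be the likelihood ratio of the sample under $P_a$ relative to $P_0=N(\mathbf 1,I_d)$. Then $E_0\Lambda_a^2\le e^{\nu/2}$. By averaging over random signs, we can fix the $\omega_a$ so that

$$E_0\Big(A^{-1}\sum_a\omega_a\Lambda_a\Big)^2\le e^{\nu/2}2^{-\nu}\to0.$$

Hence $A^{-1}\sum_a\omega_aE_a\operatorname{sign}(\hat\psi-1)\to0$ for every estimator. Because $n^{1/2}b\rho^2\to c/2$, uniform efficiency would make this limit $2\Phi(c/2)-1>0$. ∎

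### S7. Proof of Proposition 1

We have $|v^T\phi|\le2|v^TW|+C$, so $\phi$ is sub-Gaussian. Since $F'$ is bounded, C2 follows. Let $E'$ denote expectation given $T_1=T_2$. Then

$$-u^T\Psi(\theta)=E'\Big[(Z^Tu)^2\int_0^1F'\{Z^T(\theta_0+xu)\}\,dx\Big].$$

On the event $\max(|Z^T\theta|,|Z^T\theta_0|)\le M$, the integral is bounded away from zero. For a large fixed $M$, the Cauchy–Schwarz inequality shows that this event carries at least half of $E'(Z^Tu)^2\ge c\|u\|^2$. This proves C1.

Let $t=p$ for C3 and $t=d$ for C3′. The quantity in (a) is at most $Cs$. By Lemma 2, the quantity in (b) is at most $C(1+t^2/n)$.

For (c) and (d), condition on the strata and apply Lemma 2 to the pairs with $T_1=T_2$, whose expected number is $m/s$. Because $F'$ and $F''$ are bounded, Hölder's inequality and $|x|^3\le1+x^4$ bound these two quantities by

$$Cs^2m^{-1}(m/s+t^2)\qquad\text{and}\qquad Csm^{-1}(m/s+t^2).$$

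When $st^2\le n$, they are $O(s)$ and $O(1)$, respectively. ∎
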